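\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}[1]{\mathbb{I}\{#1\}}

\title{On Instance Optimality in Batch Policy Optimization:\\ A Proof Without Tail Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In batch policy optimization, a learner has to commit to an action on the basis of logged data.
Xiao et al.\ (2021) showed that no such learner is instance optimal, even with two Gaussian arms: on some instance, its regret exceeds that of a minimax optimal competitor by a factor exponential in the square root of the sample size.
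Their proof uses Hoeffding's inequality, the Neyman--Pearson lemma and two-sided Gaussian tail estimates.
We give a short proof that uses none of these.
All regrets are written as expectations under the instance where the arms are tied, after which one application of Jensen's inequality suffices.
The resulting bound implies the original one for all values of the parameters.
The same argument shows that with Bernoulli rewards the worst-case ratio is infinite at every sample size.
\end{abstract}

\section{Introduction}

We study \emph{batch policy optimization} in stochastic bandits, where a learner receives a fixed number of rewards from each arm and must then recommend an arm.
Many algorithms have nearly the best possible worst-case regret for this task, including optimistic, pessimistic and greedy ones \citep{xiao}.
One would like to single out an algorithm that is, on every instance, within a constant factor of the best of these competitors.

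The main result of \citet[Theorem~4]{xiao} is that no such algorithm exists.
Suppose there are two Gaussian arms and the smaller sample count is $m$.
They prove that, for any algorithm, the worst-case ratio between its regret and that of the best minimax optimal competitor is at least
\begin{equation}\label{eq:original}
\frac{m}{m+4}\exp\Big(\frac{\beta^2}{4}+\frac{\beta}{4}\sqrt m\Big),
\end{equation}
where $\beta>0$ measures the slack allowed in the definition of minimax optimality.
Their proof, the only one we know of, finds the optimal test between two instances and then estimates a ratio of two exponentially small Gaussian tails.

In this paper we show that neither the optimal test nor the tails are needed.
\emph{First}, we prove a stronger form of \eqref{eq:original} from one likelihood ratio and Jensen's inequality.
We keep the two instances and the type of competitor used by \citet{xiao}, but evaluate all regrets under a third instance, in which the arms are tied.
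The exponentially small part of each regret is then a common factor, and it cancels.
\emph{Second}, since the proof involves no Gaussian tails, it also applies to Bernoulli rewards, where it gives an infinite ratio.

The paper is organized as follows.
Section~\ref{sec:setup} fixes notation, and Section~\ref{sec:minimax} gives an explicit value for the minimax constant that appears in the main theorem.
Section~\ref{sec:instance} contains that theorem, its complete proof and the Bernoulli extension.
Sections~\ref{sec:related} and~\ref{sec:conclusion} discuss related work and conclude.

\section{Problem setup}\label{sec:setup}

There are $k\ge2$ arms with fixed counts $n_1,\dots,n_k>0$, and $m=\min_i n_i$.
An instance $\theta$ assigns to arm $i$ a reward distribution with mean $\mu_i\in[0,1]$.
The data consist of $n_i$ rewards from each arm $i$, all independent, and $X_i$ is the sample mean of arm $i$.
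An algorithm $\cA$, possibly randomized, maps the data to an arm, which we also denote by $\cA$.
Its regret, and the minimax regret over the set $\Theta$ of instances, are
\[
\cR(\cA,\theta)=\max_i\mu_i-\EE_\theta[\mu_{\cA}],
\qquad
V=\inf_{\cA}\sup_{\theta\in\Theta}\cR(\cA,\theta).
\]
Probabilities and expectations include the randomness of the algorithm.

Unless stated otherwise, rewards are Gaussian with unit variance, so that $\Theta=[0,1]^k$ and $X_i\sim\cN(\mu_i,1/n_i)$.
Likelihood ratios then depend on the data only through the $X_i$.
Our proofs therefore apply both to algorithms that see all rewards and to algorithms that see only the sample means.
In the latter case the counts may be any positive real numbers.

\section{Minimax Analysis}\label{sec:minimax}

The main theorem is stated in terms of any constant $c_0>0$ with $V\ge c_0/\sqrt m$.
The following version of \citet[Theorem~1]{xiao} shows that $c_0=1/13$ is a valid choice whenever $m\ge1$.
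It is not used in the proof of the main theorem.

\begin{theorem}\label{thm:minimax}
If $n_1\le\dots\le n_k$, then
\[
V\ge\frac1{13}\,\max_{1\le j\le k}\,\min\Bigg\{1,\sqrt{\frac{\max(1,\log j)}{n_j}}\Bigg\}.
\]
\end{theorem}

The truncation at $1$ is absent from the original statement, but it is necessary because regret never exceeds $1$.
A short proof, which also starts from tied arms, is given in Appendix~\ref{app:minimax}.

\section{Instance-Dependent Analysis}\label{sec:instance}

Throughout this section $k=2$. We use the following benchmark of \citet{xiao}.

\begin{definition}[Minimax optimality and regret ratio]
Given $c\ge1$, let $\cM_c$ be the set of algorithms whose regret is at most $cV$ on every instance. Define
\[
\cR^*(\theta)=\inf_{\cB\in\cM_c}\cR(\cB,\theta),
\qquad
\rho(\cA)=\sup_{\theta\in\Theta}\frac{\cR(\cA,\theta)}{\cR^*(\theta)}.
\]
Here $x/0=+\infty$ for $x>0$, and instances giving $0/0$ are left out of the supremum.
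\end{definition}

\subsection{Instance-dependent Lower Bound}

\begin{theorem}\label{thm:main}
Let $c_0>0$ satisfy $V\ge c_0/\sqrt m$, let $c>2/c_0$, and put $\beta=cc_0-2$.
Every algorithm $\cA$ satisfies $\rho(\cA)\ge e^{\beta\sqrt m/2}$, and $\rho(\cA)=+\infty$ if $\beta\ge\sqrt m$.
In particular, in all cases,
\begin{equation}\label{eq:main}
\rho(\cA)\ge\exp\Big(\frac{\beta^2}{4}+\frac{\beta}{4}\sqrt m\Big).
\end{equation}
\end{theorem}

Inequality \eqref{eq:main} is the bound \eqref{eq:original}, under the same hypotheses, without the factor $m/(m+4)$.
Letting $m$ grow recovers Corollary~5 of \citet{xiao}.

\begin{corollary}
Fix $\pi_1\in(0,1)$ and let $(n_1,n_2)=(\pi_1n,(1-\pi_1)n)$.
Let $c_0>0$ satisfy $V\ge c_0/\sqrt m$ for all large $n$, and let $c>2/c_0$.
Then $\inf_{\cA}\rho(\cA)\to\infty$ as $n\to\infty$.
\end{corollary}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $D=X_1-X_2$, which has variance $\sigma^2=1/n_1+1/n_2\le2/m$, and let $t=(\beta+\frac54)/\sqrt m$.

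\medskip\noindent\emph{Step 1: two competitors.}
Let $\cB_i$ return arm $i$ unless the other sample mean is larger by more than $t$.
On any instance, let $a$ be an optimal arm, let $b$ be the other arm, and put $Z=(X_b-X_a)+(\mu_a-\mu_b)$.
Either rule returns $b$ only if $X_b-X_a\ge-t$, that is, only if $\mu_a-\mu_b\le t+Z$.
Since $Z$ has mean zero and variance $\sigma^2$,
\[
\cR(\cB_i,\theta)\le t+\EE_\theta\max(Z,0)=t+\tfrac12\EE_\theta|Z|\le t+\frac\sigma2\le\frac{\beta+2}{\sqrt m}\le cV .
\]
Thus $\cB_1,\cB_2\in\cM_c$.

\medskip\noindent\emph{Step 2: move to the tie.}
Let $\EE_0$ denote expectation under the instance $(\frac12,\frac12)$.
With $\eta=m/2$, the instances
\[
\theta_1=\Big(\frac12+\frac{\eta}{n_1},\ \frac12-\frac{\eta}{n_2}\Big),
\qquad
\theta_2=\Big(\frac12-\frac{\eta}{n_1},\ \frac12+\frac{\eta}{n_2}\Big)
\]
lie in $[0,1]^2$, and in $\theta_i$ arm $i$ is better by $\eta\sigma^2$.
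Dividing the Gaussian densities shows that their likelihood ratios with respect to the tie are $e^{\pm\eta D-\eta^2\sigma^2/2}$.
Hence, with the same constant $K=\eta\sigma^2e^{-\eta^2\sigma^2/2}>0$ for every algorithm $\cB$,
\begin{equation}\label{eq:tie}
\cR(\cB,\theta_1)=K\,\EE_0\big[e^{\eta D}\,\I{\cB=2}\big],
\qquad
\cR(\cB,\theta_2)=K\,\EE_0\big[e^{-\eta D}\,\I{\cB=1}\big].
\end{equation}

\medskip\noindent\emph{Step 3: compare.}
The algorithm $\cA$ always returns one of the two arms, so by Jensen's inequality
\begin{equation}\label{eq:lower}
\cR(\cA,\theta_1)+\cR(\cA,\theta_2)\ \ge\ K\,\EE_0\big[e^{-\eta|D|}\big]\ \ge\ Ke^{-\eta\,\EE_0|D|}.
\end{equation}
On the other hand, $\cB_1=2$ exactly when $D<-t$, and $\cB_2=1$ exactly when $D>t$, so
\begin{equation}\label{eq:upper}
\cR(\cB_1,\theta_1)+\cR(\cB_2,\theta_2)\ =\ K\,\EE_0\big[e^{-\eta|D|}\,\I{|D|>t}\big]\ \le\ Ke^{-\eta t}.
\end{equation}
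If $\rho(\cA)$ is finite, Step~1 gives $\cR(\cA,\theta_i)\le\rho(\cA)\,\cR(\cB_i,\theta_i)$ for $i=1,2$.
Adding these two inequalities and using $\EE_0|D|=\sigma\sqrt{2/\pi}\le 2/\sqrt{\pi m}<5/(4\sqrt m)$, we obtain
\begin{equation}\label{eq:ratio}
\rho(\cA)\ \ge\ e^{\eta(t-\EE_0|D|)}\ \ge\ e^{\eta\beta/\sqrt m}.
\end{equation}
The right side equals $e^{\beta\sqrt m/2}$.
If $\beta<\sqrt m$, then $\beta^2/4<\beta\sqrt m/4$ and \eqref{eq:main} follows.
If $\beta\ge\sqrt m$, then $cV>1$, so both constant algorithms belong to $\cM_c$ and $\cR^*\equiv0$.
In that case \eqref{eq:lower} gives $\rho(\cA)=+\infty$.
\end{proof}

\paragraph{Discussion.}
A single algorithm pays at least the weight $e^{-\eta|D|}$ on every data set, including those where $D$ is of typical size under the tie.
The two competitors pay it only when $|D|>t$, and minimax optimality lets $t$ exceed that typical size.
This comparison is all that the proof uses.

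The original proof has three analytic parts, each of which is now unnecessary.
(i)~It bounds the regret of threshold rules by Hoeffding's inequality and then maximizes over the gap. Step~1 instead uses a pointwise bound on the loss that does not involve the gap.
(ii)~It proves that the greedy rule is optimal for the pair $\theta_1,\theta_2$, using the Neyman--Pearson lemma and a monotonicity argument. Inequality \eqref{eq:lower} applies to $\cA$ directly, and no optimal rule is identified.
(iii)~It bounds one Gaussian tail from below and another from above, with enough precision that their exponents of order $m$ cancel. Here those exponents are contained in $K$, which cancels exactly. Even the term $\beta^2/4$ needs no tail estimate, because it is absorbed by the larger coefficient of $\sqrt m$.

\subsection{Beyond Gaussian Rewards}

With Gaussian rewards, the requirement that the means lie in $[0,1]$ limits $\eta$ to $m/2$.
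Tilting a Bernoulli distribution always gives another Bernoulli distribution, so there $\eta$ can be arbitrarily large.

\begin{proposition}\label{prop:bernoulli}
Let $n_1,n_2$ be positive integers.
Let $\Theta$ be any set of two-armed instances, with means in $[0,1]$ and reward variances at most $1$, that contains all Bernoulli instances.
Define $V$, $\cM_c$ and $\rho$ with respect to this set.
If $V\ge c_0/\sqrt m$ with $c_0>0$, and $c>2/c_0$, then $\rho(\cA)=+\infty$ for every algorithm $\cA$.
\end{proposition}

This covers the class of all two-armed $1$-subgaussian instances with means in $[0,1]$, which is the general reward model of \citet{xiao}.
The proof is in Appendix~\ref{app:bernoulli}.

\section{Related work}\label{sec:related}

The closest work is \citet{xiao}.
The impossibility theorem, the benchmark, the instances $\theta_1,\theta_2$ and the use of threshold rules as competitors are all theirs; our threshold is only slightly larger.
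Our contribution is the analysis.
Positive results for pessimistic algorithms, measured against benchmarks based on data coverage, are given by \citet{rashidinejad}, \citet{yin} and \citet{li}.

The tools we use are classical.
Bounding a sum of two error probabilities by the pointwise minimum of the densities, as in the first inequality of \eqref{eq:lower}, is the two-point method of \citet{lecam}.
Expressing both error probabilities under an intermediate tilted distribution goes back at least to \citet{sgb}.
The exponential bound in \eqref{eq:upper} is of the type used by \citet{chernoff}, and following a change of measure by Jensen's inequality is standard in large deviations.
Step~1 is the usual comparison argument for index algorithms, taken in expectation.
The Cauchy--Schwarz step in Appendix~\ref{app:minimax} is the one behind the constrained risk inequalities of \citet{brown} and \citet{duchi}.

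Choosing between two arms from fixed data is also studied as treatment choice in econometrics \citep{hirano,stoye}.
In fixed-budget best arm identification, where the learner also selects the samples, \citet{degenne} shows that no algorithm attains the best error exponent on all two-armed Bernoulli instances; see also \citet{goldberger}.
There the obstruction comes from the allocation of samples, whereas in Proposition~\ref{prop:bernoulli} the allocation is fixed and only the final decision varies.

\section{Conclusion}\label{sec:conclusion}

We gave a short proof that no batch policy optimization algorithm is instance optimal.
Viewed from the instance with tied arms, the theorem reduces to comparing the bias that a minimax optimal algorithm can afford with the mean absolute noise in the data.
This comparison strengthens the original bound and extends to Bernoulli rewards.

\appendix

\section{Proof for Section~\ref{sec:minimax}}\label{app:minimax}

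\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Fix $\cA$ and $j$.
Put $J=\max(2,j)$, $\ell=\max(1,\log j)$ and $\Delta=\frac12\min\{1,\sqrt{\ell/n_j}\}$, and note that $\ell\le2\log J$.
Let $\PP_0$ and $\EE_0$ refer to the instance with all means equal to $\frac12$.

There are an arm $i\le j$ and an event $E$, equal to $\{\cA=i\}$ or to $\{\cA\ne i\}$, with $\PP_0(E)\le1/J$.
Indeed, for $j\ge2$ take the least likely of the disjoint events $\{\cA=i\}$, $i\le j$.
For $j=1$ take the less likely of $\{\cA=1\}$ and its complement.
Form $\theta$ by raising the mean of arm $i$ by $\Delta$ if $E=\{\cA=i\}$, and lowering it by $\Delta$ otherwise.
Under $\theta$, the algorithm loses $\Delta$ outside $E$.

The likelihood ratio $L=d\PP_\theta/d\PP_0$ satisfies $\EE_0[L^2]=e^{n_i\Delta^2}\le e^{\ell/4}\le\sqrt J$.
By the Cauchy--Schwarz inequality,
\[
\PP_\theta(E)\le\sqrt{\PP_0(E)\,\EE_0[L^2]}\le J^{-1/4}\le2^{-1/4}.
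\]
Hence $\cR(\cA,\theta)\ge(1-2^{-1/4})\Delta\ge2\Delta/13$.
\end{proof}

\section{Proof for Bernoulli Rewards}\label{app:bernoulli}

\begin{proof}[Proof of Proposition~\ref{prop:bernoulli}]
Define $\beta$, $t$, $D$ and $\sigma^2=1/n_1+1/n_2$ as in Theorem~\ref{thm:main} and its proof.
Step~1 needs only that $Z$ has mean zero and variance at most $\sigma^2$, so again $\cB_1,\cB_2\in\cM_c$.

Let $\EE_0$ refer to two fair coins, so that $\EE_0|D|\le\sigma/2<5/(4\sqrt m)$.
Write $p(u)=e^u/(1+e^u)$.
For any $\eta>0$, consider the Bernoulli instances with means
\[
\theta_1=\big(p(\eta/n_1),\,p(-\eta/n_2)\big),
\qquad
\theta_2=\big(p(-\eta/n_1),\,p(\eta/n_2)\big).
\]
In $\theta_i$, arm $i$ is better by $p(\eta/n_1)+p(\eta/n_2)-1>0$.
At $y\in\{0,1\}$, a coin with mean $p(u)$ has likelihood ratio $e^{u(y-1/2)}/\cosh(u/2)$ with respect to a fair coin.
Multiplying over all rewards, the likelihood ratios of $\theta_1$ and $\theta_2$ are
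\[
e^{\pm\eta D}\prod_{i=1}^2\Big(\cosh\frac{\eta}{2n_i}\Big)^{-n_i}.
\]
So \eqref{eq:tie} holds with some constant $K>0$, and \eqref{eq:lower}--\eqref{eq:ratio} follow as before.
Thus $\rho(\cA)\ge e^{\eta\beta/\sqrt m}$ for every $\eta>0$, and letting $\eta\to\infty$ completes the proof.
\end{proof}

\end{document}
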